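Claude

*Autonomous unpublished manuscript*

Statistics/Probability Theory

# Maximin efficiency of weighted means of M-processes

**Abstract**

We estimate a centre of symmetry by integrating an M-process against a signed weight that depends neither on the data nor on the sample size. We ask how efficient one such estimator can be at many densities with finite Fisher information. On any set of symmetric log-concave densities whose square roots form a compact subset of $H^1$, a finite combination of smooth monotone M-estimators has efficiency at least $1/2-\varepsilon$. Under a mild integrability condition on the weight, the constant $1/2$ is the best possible. It falls to $0$ for nonnegative weights on monotone scores, and also when log-concavity is relaxed to unimodality. For regular families with a compact convex parameter set, the maximin efficiency is given by an isoperimetric formula.

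**Résumé**

**Efficacité maximin des moyennes pondérées de M-processus.** Nous étudions les moyennes d'un M-processus pour un poids signé fixe, soumis à une condition d'intégrabilité. La borne supérieure des efficacités que l'on peut garantir sur chaque ensemble compact de densités symétriques log-concaves d'information finie vaut $1/2$. Pour les familles paramétriques régulières, nous obtenons une formule isopérimétrique.

## Version française abrégée

Un poids $\nu$ de masse totale $1$, indépendant des données et de $n$, définit l'estimateur de position $\int\hat\theta_{n,\psi}\,d\nu(\psi)$. Sa fonction d'influence, vue comme fonction de la loi, dérive du potentiel $\int\log|P\psi'|\,d\nu(\psi)$. La fonction d'influence efficace, elle, ne dérive d'aucun potentiel. En approchant le logarithme de l'information de Fisher par de tels potentiels, on garantit l'efficacité $1/2-\varepsilon$ sur tout compact de densités symétriques log-concaves, pour la norme $H^1$ de $\sqrt f$ (Théorème 2.1). Un lacet de densités exponentielles par morceaux montre que cette constante est optimale (Théorème 2.2). Le Théorème 2.4 traite les familles régulières dont le paramètre décrit un convexe compact.

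## 1. Introduction

The observations $X_1,\dots,X_n$ are independent with density $f(\cdot-\theta_0)$, where $f$ is even and unknown. Each odd function $\psi$ gives an M-estimator $\hat\theta_{n,\psi}$, a root of $\sum_i\psi(X_i-\theta)=0$. Chebana [3] studied the M-process $\{\hat\theta_{n,\psi};\ \psi\in\mathcal F\}$ and proposed to estimate $\theta_0$ by its weighted mean

$$\hat\theta_{n,\nu}=\int_{\mathcal F}\hat\theta_{n,\psi}\,d\nu(\psi),\qquad \nu(\mathcal F)=1. \tag{1}$$

There $\nu$ is a fixed nonnegative measure on a family of smoothed Huber functions.

The influence function of one M-estimator is a multiple of $\psi$, whatever the law $P$ of the errors. That of (1) is $\int\psi/P\psi'\,d\nu(\psi)$, whose *shape* changes with $P$ although $\nu$ does not. A weighted mean can therefore adjust itself to the unknown density without any tuning. The question of this Note is how far this adjustment can go when $\mathcal F$ and the signed measure $\nu$ are chosen as well as possible.

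Maximin efficiency over a family of densities goes back to Gastwirth [9] and to Birnbaum and Laska [2], who worked with rank procedures and linear combinations of order statistics. Full efficiency is attainable by estimating the density or its score; see Stone [15], Beran [1] and, for log-concave densities, Laha [11]. Portier [13] and Feng et al. [8] select the criterion function from the data. The latter also show that the composite quantile estimator, which uses a fixed criterion, can be arbitrarily inefficient at log-concave densities. Recently, Wang and Gao [17] obtained optimal rates over the symmetric log-concave class by averaging sample mid-summaries with data-dependent weights. We know of no earlier positive efficiency guarantee of the kind given below for fixed weights in (1), nor of a nontrivial upper bound valid for all of them.

Our starting point is that the influence function of (1) is the gradient of the potential $\int\log|P\psi'|\,d\nu(\psi)$, whereas the efficient influence function is not a gradient. The same logarithmic potential governs the aggregation of consumer demand (Eisenberg [7], Sandomirskiy and Ushchev [14]). For compact sets of symmetric log-concave densities, we show that the worst-case cost of this constraint is exactly a factor $2$ in variance.

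## 2. Results

Let $\mathcal S$ be the set of even, absolutely continuous densities with finite Fisher information. Write $\langle\cdot,\cdot\rangle_f$ and $\|\cdot\|_f$ for the inner product and norm of $L^2(f\,dx)$, and $\|\cdot\|_2$ for the norm of $L^2(dx)$. Set

$$s_f=-\frac{f'}{f}\,\mathbf 1_{\{f>0\}},\qquad I(f)=\|s_f\|_f^2,\qquad d\mu_f=\frac{s_f^2f}{I(f)}\,dx,\qquad \lambda_f(\psi)=\langle\psi,s_f\rangle_f .$$

Thus $\lambda_f(\psi)=\int\psi'f$ when $\psi$ is $C^1$ and $\psi,\psi'$ are bounded. We drop the index $f$ when it is clear.

We give $\mathcal S$ the distance $\|\sqrt{f_1}-\sqrt{f_2}\|_{H^1(\mathbb R)}$. Then $\sqrt f$ depends continuously on $f$ in $L^2(dx)$ and in $L^\infty$, and $s_f\sqrt f$ does so in $L^2(dx)$. Throughout, $K$ is a nonempty compact subset of $\mathcal S$.

A *weight* is a finite signed measure $\nu$ of total mass $1$ on a class $\mathcal F$ of odd functions, with $(\psi,x)\mapsto\psi(x)$ measurable. The functions need not be smooth or monotone.

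**Hypotheses.**

(A1) For each $\psi\in\mathcal F$, $\sup_{f\in K}\|\psi\|_f<\infty$, and $\lambda_f(\psi)\ne0$ for all $f\in K$.

(A2) $\sup_{f\in K}\int\|\psi\|_f\,|\lambda_f(\psi)|^{-1}\,d|\nu|(\psi)<\infty$.

The influence function and the efficiency of (1) are

$$\xi_{\nu,f}=\int\frac{\psi}{\lambda_f(\psi)}\,d\nu(\psi),\qquad \operatorname{eff}(\nu,f)=\frac1{I(f)\,\|\xi_{\nu,f}\|_f^2}. \tag{2}$$

Here $\|\xi_{\nu,f}\|_f^2$ is the limiting variance $\tau^2$ of [3]. The *maximin efficiency* is

$$E(K)=\sup_\nu\ \inf_{f\in K}\operatorname{eff}(\nu,f),$$

where the supremum runs over all classes and weights satisfying (A1) and (A2).

Call $\nu$ *elementary* if it is carried by finitely many smooth functions, each bounded together with its derivatives and satisfying $\psi'>0$. Such a weight satisfies (A1) and (A2) on every $K$. For it, the classical expansion of M-estimators [16, Lemma 5.10 and Theorem 5.21] gives

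$$\sqrt n(\hat\theta_{n,\nu}-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,\|\xi_{\nu,f}\|_f^2).$$

### 2.1. Log-concave densities

The first result is the guarantee. It holds under a condition weaker than log-concavity.

**Theorem 2.1.** *Assume that there is a constant $C$ such that every $f\in K$ is unimodal and satisfies*

$$|f'(x)|\int_x^\infty f\ \le\ C f(x)^2\quad\text{for almost all }x>0. \tag{3}$$

*Then, for every $\varepsilon>0$, there is an elementary weight $\nu$ such that*

$$\inf_{f\in K}\operatorname{eff}(\nu,f)\ \ge\ \frac1{2C}-\varepsilon .$$

*If the members of $K$ are log-concave, one can take $C=1$.*

A family with two parameters shows that $1/2$ cannot be improved. For $A>3$, let $K_A$ consist of the log-concave densities proportional to

$$q_{\alpha,\beta}(x)=\exp\{-\alpha\min(|x|,1)-\beta(|x|-1)_+\},\qquad 1\le\alpha\le A,\quad \alpha\le\beta\le A(e^A-1).$$

**Theorem 2.2.** *We have*

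$$E(K_A)\le\Big[1+\Big(\frac{A-3}{A+2\log A+6}\Big)^2\Big]^{-1}. \tag{4}$$

*Consequently,*

$$\inf\{E(K):\ K\subset\mathcal S\text{ compact, with log-concave members}\}=\frac12. \tag{5}$$

*The infimum is unchanged if all the densities are required to have median absolute deviation $1$.*

Both the negative weights and a condition beyond unimodality are needed in Theorem 2.1.

**Proposition 2.3.** *Let $\varepsilon>0$.*

(i) *There is a set $K$ of two log-concave densities such that every nonnegative weight on nondecreasing functions that satisfies* (A1) *and* (A2) *has $\min_{f\in K}\operatorname{eff}(\nu,f)\le\varepsilon$.*

(ii) *There is a compact set $K$ of unimodal densities with $E(K)\le\varepsilon$.*

### 2.2. Parametric families

Let $D\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $K=\{f_t;\ t\in D\}$. An index $t$ stands for $f_t$. For $\tau\in\mathbb R^d$, put

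$$v_t(\tau)=-\frac1{f_t}\sum_{i=1}^d\tau_i\frac{\partial f_t'}{\partial t_i},\qquad \omega_t(\tau)=\frac{\langle s_t,v_t(\tau)\rangle_t}{I_t},\qquad |\tau|_t^2=\frac{\|v_t(\tau)\|_t^2}{I_t}-\omega_t(\tau)^2 .$$

**Hypotheses.**

(B1) The $f_t$ are positive, and $t\mapsto f_t\in\mathcal S$ is continuous and injective.

(B2) For almost every $x$, $t\mapsto f_t'(x)$ is $C^1$. For every $\tau$, $t\mapsto v_t(\tau)\sqrt{f_t}\in L^2(dx)$ is continuous.

(B3) $|\tau|_t>0$ for all $t\in D$ and $\tau\ne0$.

Then $\omega$ is a continuous differential form and $|\cdot|_t$ is a continuous Riemannian metric on $D$. Define

$$\kappa=\sup_\Gamma\frac{\big|\oint_\Gamma\omega\big|}{\operatorname{length}(\Gamma)}<\infty,$$

where $\Gamma$ runs over the nonconstant, closed, piecewise $C^1$ curves in $D$, and length refers to this metric.

**Theorem 2.4.** *Under* (B1)–(B3),

$$E(K)=\frac1{1+\kappa^2}, \tag{6}$$

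*and elementary weights approach this value.*

**Corollary 2.5.** (i) *Under* (B1)–(B3), *$E(K)=1$ if and only if $\omega$ is exact. This always holds when $d=1$.*

(ii) *Let $f_{p,l}(x)=e^lf_p(e^lx)$ for $(p,l)\in[p_0,p_1]\times[-R,R]$, and assume* (B1)–(B3) *for every $R$. Suppose that, away from the origin, $f_p$ is $C^2$ and $f_p'\neq0$. Let $a(p)$ and $b(p)$ be the mean and standard deviation of $xf_p''(x)/f_p'(x)$ under $\mu_{f_p}$. Then*

$$\lim_{R\to\infty}\kappa=\max_{p,p'}\frac{a(p)-a(p')}{b(p)+b(p')}. \tag{7}$$

### 2.3. Comments on the hypotheses

Hypotheses (A1) and (A2) make the integral in (2) converge absolutely, with a bound uniform on $K$. They hold for the weights of [3] whenever the members of $K$ are unimodal.

Condition (3) is the tail condition of Csörgő and Révész [6]. It holds with $C=1/(1+\gamma)$ when $f$ is unimodal and $sf^\gamma$ is nondecreasing on $\{x>0:f(x)>0\}$ for some $\gamma\in(-1,0]$, because

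$$s(x)f(x)^\gamma\int_x^\infty f\le\int_x^\infty sf^{1+\gamma}=\frac{f(x)^{1+\gamma}}{1+\gamma}.$$

This gives $C=1$ for log-concave densities, and $C=1+1/m$ for Student's law with $m$ degrees of freedom.

Compact sets may be infinite-dimensional. An example is the set of log-concave $f\in\mathcal S$ with $\int x^2f\le c$ and $\int|s|^3f\le c$. Indeed, any sequence in it has a subsequence along which $\sqrt{f_j}\to\sqrt f$ weakly in $H^1$, in $L^2$ and locally uniformly. Log-concavity gives $s_j\to s$ almost everywhere on $\{f>0\}$, so $f$ is in the set by Fatou's lemma. The bound $\int_Us_j^2f_j\le c^{2/3}(\int_Uf_j)^{1/3}$ for Borel sets $U$ then gives $I(f_j)\to I(f)$, and hence strong convergence.

**Remark.** The weight may depend on $K$, but it is fixed before $n\to\infty$. We claim nothing about weights that vary with $n$, and we do not bound the number or size of the coefficients. The bound $1/(2C)$ is shown to be sharp only for $C=1$. The last assertion of Theorem 2.2 shows that the factor $2$ remains even when the median absolute deviation is known.

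### 2.4. Example

Consider the Student shapes $f_m(x)\propto(1+x^2)^{-(m+1)/2}$, with $m$ and the log-scale $l$ in compact intervals. Hypotheses (B1) and (B2) follow from dominated convergence. Put $Y=x^2/(1+x^2)$. Hypothesis (B3) holds because $1$, $Y$ and $\log(1+x^2)$ are linearly independent.

If only one of $m$ and $l$ is unknown, Corollary 2.5(i) gives $E(K)=1$. For instance, one fixed combination of M-estimators is $99\%$ efficient at all Cauchy laws with scale in a given compact subinterval of $(0,\infty)$, and it uses no estimate of scale.

Now let both be unknown, with $1\le m\le m_1$. We have $xf_m''/f_m'=1-(m+3)Y$, and $Y$ has the Beta$(3/2,(m+2)/2)$ law under $\mu_{f_m}$. Hence

$$a(m)=-2+\frac6{m+5},\qquad b(m)=\sqrt6\,\frac{m+3}{m+5}\sqrt{\frac{m+2}{m+7}} .$$

The ratio in (7) for the pair $(1,m_1)$ tends to $k=1/(1+\sqrt6)$ as $m_1\to\infty$. No pair gives more. Indeed, $a\le-1$, $b\ge1$ and $\sqrt6-b\le7\sqrt6/(m+5)$, while $7\sqrt6\,k<6$. So every interval $[a-kb,a+kb]$ contains the point $-1-k=-2+k\sqrt6$. As $m_1,R\to\infty$, the maximin efficiency therefore decreases to

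$$\frac1{1+k^2}=\frac{16+\sqrt6}{20}\approx0.922 .$$

For the shapes $f_p\propto\exp(-|x|^p)$ with $1\le p\le p_1$, the hypotheses are checked in the same way. Here $xf_p''/f_p'=p-1-p|x|^p$, and $|x|^p$ has the Gamma$(2-1/p)$ law under $\mu_{f_p}$. Thus $a(p)=-p$ and $b(p)=\sqrt{p(2p-1)}\ge\sqrt2\,(p-\frac12)$. The ratios in (7) are at most $1/\sqrt2$, and the pair $(1,p_1)$ approaches this value. As $p_1,R\to\infty$, the maximin efficiency decreases to $2/3$.

## 3. Proofs

### 3.1. Two lemmas

A *loop* in $K$ is a family of positive functions $q_r=Z_rf_r$, $0\le r\le1$, with the following properties:

- $f_r\in K$ and the constant $Z_r>0$ depend continuously on $r$, and $q_0=q_1$;
- $g_r:=-q_r'$ satisfies $g_r=g_0+\int_0^r\dot g_{r'}\,dr'$ for a jointly measurable $\dot g$;
- $v_r:=\dot g_r/q_r$ satisfies $\int_0^1\|v_r\|_{f_r}\,dr<\infty$.

Let $\Pi$ be the projection orthogonal to $s$ in $L^2(f_r\,dx)$, and put

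$$G_0=\int_0^\infty \frac{g^2}q,\qquad G_1=\int_0^\infty \frac{g\dot g}q,\qquad G_2=\int_0^\infty\frac{\dot g^2}q .$$

The *circulation* and the *length* of the loop are

$$\Omega=\int_0^1\frac{\langle s,v\rangle}{I}\,dr=\int_0^1\frac{G_1}{G_0}\,dr,\qquad \mathcal L=\int_0^1\frac{\|\Pi v\|}{\sqrt I}\,dr=\int_0^1\Big(\frac{G_2}{G_0}-\frac{G_1^2}{G_0^2}\Big)^{1/2}dr. \tag{8}$$

They are invariant under increasing changes of the parameter. When $\dot g=hg$, the two integrands are the mean and the standard deviation of $h$ under $\mu_{f_r}$.

**Lemma 3.1.** *Every loop in $K$ satisfies $|\Omega|\le(E(K)^{-1}-1)^{1/2}\,\mathcal L$.*

*Proof.* Note that $E(K)>0$, as the single function $\tanh$ shows. Let $\nu$ satisfy (A1) and (A2), and let $\psi\in\mathcal F$. Since $\int|\psi\dot g_r|\le Z_r\|\psi\|_{f_r}\|v_r\|_{f_r}$, the function

$$r\mapsto\int\psi g_r=Z_r\lambda_{f_r}(\psi)$$

is absolutely continuous, with derivative $Z_r\langle\psi,v_r\rangle_{f_r}$. It does not vanish, and it has the same value at $0$ and $1$. Its logarithmic derivative therefore has integral zero:

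$$\int_0^1\frac{\langle\psi,v_r\rangle_{f_r}}{\lambda_{f_r}(\psi)}\,dr=0 .$$

By (A2) and Fubini's theorem, $\int_0^1\langle\xi_{\nu,f_r},v_r\rangle_{f_r}\,dr=0$.

As $\langle\xi_{\nu,f},s\rangle=1$, we can write $\xi_{\nu,f}=s/I+\eta$ with $\eta\perp s$ and $I\|\eta\|^2=\operatorname{eff}(\nu,f)^{-1}-1$. Hence

$$|\Omega|=\Big|\int_0^1\langle\eta,\Pi v\rangle\,dr\Big|\le\sup_{f\in K}\big(\operatorname{eff}(\nu,f)^{-1}-1\big)^{1/2}\,\mathcal L .$$

Optimizing over $\nu$ completes the proof. ∎

The second lemma says that signed weights can approximate any potential depending on finitely many linear functionals. Let $\chi_0=\tanh$, and let $\mathcal T$ be the space of odd smooth functions whose derivative has compact support. Given $\chi_1,\dots,\chi_m\in\mathcal T$, set

$$y_j=\lambda_f(\chi_j)\quad(0\le j\le m),\qquad z=(y_1,\dots,y_m)/y_0 .$$

These depend continuously on $f$, and $\min_Ky_0>0$.

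**Lemma 3.2.** *Let $W$ be $C^1$ on a neighbourhood of $z(K)$, and put*

$$\xi^W_f=\frac1{y_0}\Big[\chi_0+\sum_{j=1}^m\partial_jW(z)\,(\chi_j-z_j\chi_0)\Big]. \tag{9}$$

*For every $\varepsilon>0$, there is an elementary weight with $\sup_{f\in K}\|\xi_{\nu,f}-\xi_f^W\|_\infty<\varepsilon$.*

*Proof.* After a cut-off, $W\in C^1(\mathbb R^m)$. Let $Q$ be a closed cube containing $z(K)$. For $a$ in a small ball around $0\in\mathbb R^m$, the function $\psi_a=\chi_0+\sum_j a_j\chi_j$ has positive derivative, and $1+a\cdot z\ge1/2$ on $Q$. Direct substitution shows that $\psi_a/\lambda_f(\psi_a)$ equals (9) for the function $W_a(z)=\log(1+a\cdot z)$.

Formula (9) is affine in $W$, and $W_0=0$. Thus every finite linear combination of the $W_a$ is realized exactly by an elementary weight, whose total mass is brought to $1$ by an atom at $\psi_0$.

We now use a device from ridge function approximation (Leshno et al. [12]). The closed span of the $W_a$ in $C^1(Q)$ contains all their derivatives with respect to $a$ at $0$. These are nonzero multiples of all the nonconstant monomials. Polynomials are dense in $C^1(Q)$, and constants do not affect (9). The claim follows, since $1/y_0$ and $\chi_j-z_j\chi_0$ are uniformly bounded. ∎

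In particular, let $H(y_0,\dots,y_m)$ be positive, $C^1$ and homogeneous of degree $1$ on an open cone containing the image of $K$. For $W(z)=\log H(1,z)$ we have $\log H=\log y_0+W(z)$, and (9) becomes

$$\xi_f^W=\sum_{j=0}^m\frac{\partial\log H}{\partial y_j}\,\chi_j. \tag{10}$$

### 3.2. Proof of Theorem 2.1

The potential we aim at is $\log I(f)$. Its formal gradient is $(2s-S)/I$, where $S(x)=\int_0^xs^2$. We first bound $S$, and then approximate $I$ by functions $H$ to which (10) applies.

*Step 1: a Hardy-type inequality.* By unimodality, $sf=-f'\ge0$ on $(0,\infty)$. For $h\ge0$, Tonelli's theorem gives

$$\int_0^\infty\Big(\int_0^xh\Big)s(x)f(x)\,dx=\int_0^\infty hf. \tag{11}$$

On $\{f>0\}$, the function $S$ is finite and $S(x)^2=2\int_0^xSs^2$. By Tonelli's theorem, (3) and (11),

$$\int_0^\infty S^2f=2\int_0^\infty S(x)s(x)^2\Big(\int_x^\infty f\Big)dx\le2C\int_0^\infty Ssf=2C\int_0^\infty s^2f .$$

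Thus $\|S\|_f^2\le2CI$.

*Step 2: regularization.* For $\delta>0$, put

$$\rho=f+\delta y_0,\qquad w=f/\rho,\qquad \varphi=-f'/\rho=ws,\qquad \Delta=\int s^2f\,(1-w).$$

For a nonzero odd $\phi\in L^2(dx)$, define

$$\Xi_f(\phi)(x)=\frac{2\phi(x)-\int_0^x\phi^2-\delta\|\phi\|_2^2\,\chi_0(x)}{\int\phi^2\rho}.$$

The quantity $\Delta$ is continuous on $K$ and decreases to $0$ as $\delta\downarrow0$. By Dini's theorem, the convergence is uniform. Since $0\le w\le1$,

$$\int\varphi^2\rho=I-\Delta,\qquad \|s-\varphi\|_f^2\le\Delta,\qquad \|\varphi\|_f^2\ge I-2\Delta,\qquad \delta y_0\|\varphi\|_2^2=\int s^2fw(1-w)\le\Delta .$$

Let $S_\delta(x)=\int_0^x\varphi^2$. Then $|S_\delta|\le|S|$, and $\langle s,S_\delta\rangle_f=\|\varphi\|_f^2$ by (11). Step 1 gives $\|2s-S_\delta\|_f^2\le2CI+8\Delta$, so that

$$\|\Xi_f(\varphi)\|_f\le\frac{(2CI+8\Delta)^{1/2}+2\Delta^{1/2}+\Delta/y_0}{I-\Delta}.$$

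On $K$, both $I$ and $y_0$ lie between positive constants. Given $\varepsilon>0$, we can therefore fix $\delta$ such that $I\|\Xi_f(\varphi)\|_f^2\le2C+\varepsilon$ on $K$.

*Step 3: reduction to finite dimension.* We use a penalized form of the variational description of Fisher information (see Huber [10, Chapter 4] and Cox [5]). Let $(\phi_i)$ be an orthonormal basis of the odd part of $L^2(dx)$, made of smooth compactly supported functions. Put $\Phi_{ij}(x)=\int_0^x\phi_i\phi_j$. Both $\phi_i$ and $\Phi_{ij}$ belong to $\mathcal T$. For $i,j\le N$, set

$$b_i=\lambda_f(\phi_i)=\int\phi_i\varphi\rho,\qquad M_{ij}=\lambda_f(\Phi_{ij})=\int\phi_i\phi_jf,\qquad c=(M+\delta y_0\,\mathrm{Id})^{-1}b .$$

Then $\varphi_N=\sum_i c_i\phi_i$ is the projection of $\varphi$ on the span of $\phi_1,\dots,\phi_N$ in $L^2(\rho\,dx)$.

As $f$ ranges over $K$, the functions $\rho$ lie between two positive constants, and the functions $\varphi=(s\sqrt f)\sqrt f/\rho$ form a compact subset of $L^2(dx)$. Hence $\|\varphi_N-\varphi\|_2\to0$ uniformly on $K$. It follows that $\int|\varphi_N^2-\varphi^2|\to0$, and then that $\|\Xi_f(\varphi_N)-\Xi_f(\varphi)\|_f\to0$, uniformly on $K$. Fix $N$ such that, on $K$,

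$$\int\varphi_N^2\rho>0\quad\text{and}\quad I\|\Xi_f(\varphi_N)\|_f^2\le2C+2\varepsilon .$$

Consider

$$H(y_0,b,M)=b^{\top}(M+\delta y_0\,\mathrm{Id})^{-1}b,$$

with the entries of $M$ as separate variables. This function is homogeneous of degree $1$ and smooth near the image of $K$. On that image,

$$H=\int\varphi_N^2\rho,\qquad \frac{\partial H}{\partial b_i}=2c_i,\qquad \frac{\partial H}{\partial M_{ij}}=-c_ic_j,\qquad \frac{\partial H}{\partial y_0}=-\delta|c|^2 .$$

So the right-hand side of (10) is exactly $\Xi_f(\varphi_N)$. Lemma 3.2 gives an elementary weight with $I\|\xi_{\nu,f}\|_f^2\le2C+3\varepsilon$ on $K$, and $\varepsilon$ is arbitrary. The value $C=1$ for log-concave densities was checked in Section 2.3. ∎

### 3.3. Proof of Theorem 2.2

The set $K_A$ is compact, since the density depends continuously on $(\alpha,\beta)$ by dominated convergence. Put $B=A(e^A-1)$. For $q=q_{\alpha,\beta}$,

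$$g(x)=\alpha e^{-\alpha x}\ \text{ on }(0,1),\qquad g(x)=\beta e^{-\alpha-\beta(x-1)}\ \text{ on }(1,\infty).$$

Under $\mu_f$, the event $\{|x|>1\}$ has probability

$$\pi=\frac{\beta}{\beta+\alpha(e^\alpha-1)},$$

and, given this event, $\beta(|x|-1)$ is standard exponential. We follow the polygon

$$(1,1)\to(A,A)\to(A,B)\to(1,B)\to(1,1)$$

in the $(\alpha,\beta)$ plane and compute $h=\dot g/g$ on each side.

*First side*, with parameter $\log\alpha$. Here $h=1-\alpha|x|$ has mean $0$ and variance $1$. The circulation is $0$ and the length is $\log A$.

*Second side*, with parameter $\log\beta$. Here $h=(1-\beta(|x|-1))\mathbf 1_{\{|x|>1\}}$ has mean $0$ and variance $\pi\le\beta/B$. The circulation is $0$ and the length is at most $\int_0^B(\beta/B)^{1/2}\,d\beta/\beta=2$.

*Third side*, with parameter $-\alpha$. Here $h=1-(1+1/\alpha-|x|)\mathbf 1_{\{|x|<1\}}$, so $0\le1-h\le2\cdot\mathbf 1_{\{|x|<1\}}$. Moreover $1-\pi\le\alpha(e^\alpha-1)/B\le e^{\alpha-A}$. The circulation is at least $\int_1^A(1-2e^{\alpha-A})\,d\alpha\ge A-3$. The length is at most $\int_1^A2e^{(\alpha-A)/2}\,d\alpha\le4$.

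*Fourth side*, with parameter $-\log\beta$. As on the second side, $h$ has mean $0$ and variance $\pi\le1$. The circulation is $0$ and the length is at most $\log B\le A+\log A$.

In total, $\Omega\ge A-3$ and $\mathcal L\le A+2\log A+6$. Lemma 3.1 gives (4). Letting $A\to\infty$ and using Theorem 2.1, we obtain (5).

It remains to fix the median absolute deviation. Let $J=\int_0^\infty q_{\alpha,\beta}\le1$ and $T\ge2$. Define $\epsilon>0$ by

$$(e^{\epsilon T/2}-1)^2/\epsilon=J .$$

The left-hand side is a power series in $\epsilon$ with nonnegative coefficients and first term $\epsilon T^2/4$. Hence $\epsilon\le4/T^2\le1$ and $0\le d\epsilon/dJ\le4/T^2$. Replace $q_{\alpha,\beta}$ by

$$q^T(x)=e^{\epsilon(T-|x|)}\ \text{ for }|x|\le T,\qquad q^T(x)=q_{\alpha,\beta}(|x|-T)\ \text{ for }|x|>T .$$

This function is log-concave, as $\epsilon\le\alpha\le\beta$. The equation for $\epsilon$ says that $\int_0^{T/2}q^T=\int_{T/2}^\infty q^T$, so the median absolute deviation is $T/2$ all along the loop.

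Keep $A$ fixed. On $(0,T)$ we have $1\le q^T\le e^2$, while $g$ and $\dot g$ are $O(T^{-2})$ uniformly along the loop. Each $G_i$ thus changes by $O(T^{-3})$, and $\Omega$ and $\mathcal L$ tend to their former values as $T\to\infty$. Finally, a dilation of $x$ multiplies the three $G_i$ by the same constant. We can therefore make the median absolute deviation equal to $1$ without changing (8), and apply Lemma 3.1 to the resulting loop. ∎

### 3.4. Proof of Proposition 2.3

(i) Let $L\ge1$, $B=(L+1)^2e^{3L}$ and $Z=L+1/B$. Take

$$f_1(x)=\tfrac12e^{-|x|},\qquad f_2(x)=\frac{e^{-B(|x|-L)_+}}{2Z},$$

so that $I(f_1)=1$ and $I(f_2)=B/Z$. For $\psi$ odd and nondecreasing,

$$\lambda_{f_2}(\psi)=\frac1Z\int_0^\infty\psi(L+u/B)e^{-u}\,du\le\int_0^\infty\psi(L+u)e^{-u}\,du\le e^L\lambda_{f_1}(\psi).$$

Since $\nu\ge0$, the functions $\xi_i=\xi_{\nu,f_i}$ satisfy $0\le\xi_1\le e^L\xi_2$ on $(0,\infty)$. Let $E_0$ be the smaller of the two efficiencies. Then $\int_0^L\xi_2^2\le Z^2/(BE_0)$. Splitting the next integral at $L$ and using the Cauchy–Schwarz inequality,

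$$1=\int_0^\infty\xi_1(x)e^{-x}\,dx\le e^L\Big(\int_0^L\xi_2^2\Big)^{1/2}+e^{-L/2}\|\xi_1\|_{f_1}\le2e^{-L/2}E_0^{-1/2}.$$

Hence $E_0\le4e^{-L}$, and $L$ is arbitrary.

(ii) Let $R>e^5$ and $L=R^4$. For $(a,c)\in[1,R]\times[0,R^2]$, let $q(x)=\int_{|x|}^\infty g$, where

$$g=a\ \text{ on }(0,1),\qquad g=c/L\ \text{ on }(1,1+L),\qquad g(x)=e^{1+L-x}\ \text{ on }(1+L,\infty).$$

The corresponding densities are unimodal and form a compact set $K$. We have $q\ge1$ on $(0,1+L)$, and the last interval contributes $1$ to $G_0$. Go round the rectangle, with $a$ increasing on the side $c=0$.

On each side where $c$ varies, $G_2/G_0\le1/L$ with parameter $\pm c$. Such a side contributes at most $R^2/\sqrt L=1$ in absolute value to each of $\Omega$ and $\mathcal L$.

On the two other sides, with parameter $\log a$, we have $h=\mathbf 1_{\{|x|<1\}}$. Let $\pi$ now denote its mean, so that its variance is $\pi(1-\pi)$.

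- For $c=0$, we have $\int_0^1g^2/q=a\log(1+a)\ge a/2$, so $1-\pi\le2/a$. This side has circulation at least $\log R-2$ and length at most $2\sqrt2$.
- For $c=R^2$, we have $\pi\le a^2/R^2$. This side has circulation at most $1/2$ in absolute value and length at most $1$.

Thus $\Omega\ge\log R-5$ and $\mathcal L\le6$. Lemma 3.1 gives $E(K)\le36/(\log R-5)^2$, and $R$ is arbitrary. ∎

### 3.5. Proof of Theorem 2.4

A closed curve $\Gamma$ in $D$ defines a loop with $Z_r=1$, $\Omega=\oint_\Gamma\omega$ and $\mathcal L=\operatorname{length}(\Gamma)$. So $E(K)\le1/(1+\kappa^2)$ by Lemma 3.1. For the converse, fix $\kappa<k'<k$.

*Step 1: a potential on $D$.* We use the action potential from the theory of Mañé's critical value (see Contreras et al. [4]). Fix an interior point $t_*$. Let $u_0(t)$ be the infimum of

$$\int_\Gamma\omega+\kappa\operatorname{length}(\Gamma)$$

over the piecewise $C^1$ paths from $t_*$ to $t$ in $D$. This action is nonnegative on closed curves, so closing a path by a segment shows that $u_0$ is finite.

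Appending a segment shows that $u_0(t')-u_0(t)$ is at most the action of $[t,t']$. Hence $u_0$ is Lipschitz, and at almost every $t$ we have $|du_0(\tau)-\omega_t(\tau)|\le\kappa|\tau|_t$ for all $\tau$.

Compose $u_0$ with a homothety of centre $t_*$ and ratio slightly less than $1$, so that it is defined on a neighbourhood of $D$, and mollify. By uniform continuity of $\omega$ and of the metric, we obtain a smooth function $u$ with

$$|du_t(\tau)-\omega_t(\tau)|\le k'|\tau|_t\qquad(t\in D,\ \tau\in\mathbb R^d). \tag{12}$$

*Step 2: influence functions with this potential.* We seek odd functions $\zeta_t$ such that

$$\langle\zeta_t,s_t\rangle_t=1,\qquad\langle\zeta_t,v_t(\tau)\rangle_t=du_t(\tau)\ \text{ for all }\tau, \tag{13}$$

$$I_t\|\zeta_t\|_t^2<1+k^2. \tag{14}$$

Fix $t$. By (12), the linear form $\Pi v_t(\tau)\mapsto du_t(\tau)-\omega_t(\tau)$ has norm at most $k'/\sqrt{I_t}$. It is represented by an odd $\eta\perp s_t$ of the same norm, and $s_t/I_t+\eta$ satisfies (13) and (14).

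The space $\mathcal T$ is dense in the odd part of $L^2(f_t\,dx)$. By (B3), it contains $d+1$ functions whose matrix of inner products with $s_t,v_t(e_1),\dots,v_t(e_d)$ is invertible, where $(e_i)$ is the canonical basis. By continuity, the matrix stays invertible at nearby parameters.

Approximate $s_t/I_t+\eta$ by an element of $\mathcal T$. At each nearby parameter, add to it the unique combination of those $d+1$ functions that restores (13). The coefficients are continuous, and (14) holds near $t$ if the approximation is close enough.

Conditions (13) and (14) are convex in $\zeta_t$, so a finite partition of unity glues these local solutions. We obtain

$$\zeta_t=\sum_{j=1}^mc_j(t)\chi_j,\qquad \chi_j\in\mathcal T,\quad c_j\text{ continuous},$$

satisfying (13) and (14) on $D$. We keep in the list $(\chi_j)$ all the functions used locally.

*Step 3: extension.* By (B2), $y_j(t)=\lambda_t(\chi_j)$ is $C^1$ for $0\le j\le m$, with $dy_j(\tau)=\langle\chi_j,v_t(\tau)\rangle_t$. Write $y=(y_1,\dots,y_m)$. The invertible matrices of Step 2 show that $y,\partial_1y,\dots,\partial_dy$ are linearly independent at each $t$. Hence $z=y/y_0$ is an immersion. By compactness and convexity of $D$, there are $c_0,\delta_0>0$ such that $|z(t')-z(t)|\ge c_0|t'-t|$ whenever $|t'-t|<\delta_0$.

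If $t\ne t'$, then $f_t'/y_0(t)\ne f_{t'}'/y_0(t')$ in $L^1$, since distinct densities are not proportional. So some $\chi\in\mathcal T$ separates $\lambda_t(\chi)/y_0(t)$ from $\lambda_{t'}(\chi)/y_0(t')$. Finitely many such functions separate all pairs in the compact set $\{|t-t'|\ge\delta_0\}$. We add them to the list with zero coefficients, and $z$ becomes bi-Lipschitz on $D$.

On $z(D)$, define

$$W(z(t))=u(t)-\log y_0(t),\qquad V(z(t))=y_0(t)\,c(t).$$

Equations (13) read $c\cdot y=1$ and $c\cdot dy=du$. They give $V\cdot dz=du-d\log y_0$. Since $z$ is $C^1$ and bi-Lipschitz, $V$ is continuous and

$$W(z')-W(z)-V(z)\cdot(z'-z)=o(|z'-z|)$$

uniformly on $z(D)$. Whitney's theorem [18] states that a continuous pair $(W,V)$ with this property on a compact set is the restriction of a $C^1$ function on $\mathbb R^m$ and of its gradient. For this extension, (9) gives

$$\xi^W_{f_t}=\zeta_t+\frac{1-c\cdot y}{y_0}\,\chi_0=\zeta_t .$$

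By Lemma 3.2 and (14), elementary weights achieve a worst-case efficiency of at least $1/(1+k^2)-\varepsilon$ for every $\varepsilon>0$. Let $k\downarrow\kappa$. ∎

### 3.6. Proof of Corollary 2.5

(i) We have $\kappa=0$ exactly when $\omega$ has zero integral on every closed curve, that is, when it is exact. Every continuous form on an interval is exact.

(ii) A change of variable shows that $\omega$ and the metric do not depend on $l$. In the direction $\partial_l$, at $l=0$, we have $h=2+xf_p''/f_p'$. Thus $\omega(\partial_l)=2+a(p)$ and $|\partial_l|=b(p)$. Let $k$ be the right-hand side of (7).

The boundary of $[p,p']\times[-R,R]$ has circulation $\pm2R(a(p)-a(p'))$ and length $2R(b(p)+b(p'))+O(1)$. Hence $\liminf_{R\to\infty}\kappa\ge k$.

Conversely, the intervals $[a(p)-kb(p),\,a(p)+kb(p)]$ meet pairwise, so they have a common point $a_0$. With $(\cdot,\cdot)_t$ the inner product of the metric, the form

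$$\omega'(\tau)=\frac{a(p)-a_0}{b(p)^2}\,(\partial_l,\tau)_t$$

has norm at most $k$. The difference $\omega-\omega'-(2+a_0)\,dl$ vanishes on $\partial_l$ and does not depend on $l$. It is thus a continuous function of $p$ times $dp$, and is exact. So $\omega$ and $\omega'$ have the same integrals on closed curves, and $\kappa\le k$ for every $R$. ∎
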